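\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A Trichotomy for the Delay Impact of Wormhole Attacks on Networked Control Systems with Symmetric Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensors, controllers, and actuators of a networked control system share a wireless network, and the plant depends on their messages arriving in time. A wormhole offers this traffic a false shortcut. When the delay of the wormhole increases with its load, delay-based routing is known to settle at a Wardrop equilibrium. In this paper, we determine how slow that equilibrium can be. We assume that sources may use any path and that every link, including every wormhole, is undirected, with a delay that is continuous and nondecreasing in its total load. For each fixed pattern of source-destination pairs, we find the order of the worst-case factor by which $k\geq1$ wormholes increase the largest delay in an $n$-node network. The order depends only on the maximum number $\nu$ of pairs with no endpoint in common. The factor is at most $k+2$ for every $n$ if $\nu=1$, is $\Theta(n)$ if $\nu=2$, and is $2^{\Theta(n)}$ if $\nu\geq3$. A single wormhole attains the last two orders. We also give a link-level mitigation rule that makes a wormhole with any bounded, time-varying delay passive. Given exact link measurements and a Lipschitz bound on the valid delay functions, this rule extends the upper bounds to the limiting mean delays under adaptive attacks.
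\end{abstract}

\section{Introduction}
\label{sec:intro}
A control loop that is closed over a multi-hop wireless network is designed for a delay budget. The wormhole attack threatens this budget without breaking any cryptographic mechanism. The adversary makes two distant nodes appear adjacent, using a side channel \cite{hpj} or a tunnel between compromised nodes \cite{kruus}, and the routing protocol moves traffic onto the false link.

Lee, Clark, Bushnell, and Poovendran \cite{lcbp} modeled the sources, the links, and the mitigation mechanisms as passive systems in feedback. In their framework the flow allocation converges to a Wardrop equilibrium, provided that the delay of each wormhole increases with its load. Convergence alone does not show that the delay budget is met. The traffic that a wormhole attracts also congests valid links, and so the new equilibrium can be slower than the old one even if the wormhole delivers every packet instantly. A designer needs to know how much slower it can be, and which features of the system limit the loss.

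In this paper, we answer these questions for every pattern of communication among the devices. We assume that all links and wormholes are undirected, that their delays are continuous and nondecreasing in their total loads, and that all paths are available. The \emph{impact} of an attack is the largest equilibrium delay of a flow under attack, divided by the largest equilibrium delay without it. We take the worst case over topologies, delay functions, and rates. The deciding parameter is the maximum number $\nu$ of \emph{independent} flows, meaning flows no two of which share an endpoint. Our contributions, for a fixed pattern, $n$ nodes, and $k$ wormholes, are these.
\begin{itemize}
\item For $\nu=1$, which includes every system with one central controller, the impact is at most $k+2$ regardless of $n$. In large networks this is within one of the worst case.
\item For $\nu=2$, the impact is at most $4(n-1)$ regardless of $k$, and one wormhole achieves linear impact. With exactly two flows and odd $n\geq5$, the worst case lies between $n-2$ and $n-1$.
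\item For $\nu\geq3$, the worst-case impact is $2^{\Theta(n)}$. The lower bound uses three flows and one wormhole, which neither drops nor delays a packet.
\item In-band wormholes whose true delays are seen by the sources do not change the equilibrium delays. In contrast, $k$ tunnels that each chain a side channel with a valid link fall outside the classification, and can have impact $2^k$ on a single flow.
\item We give a mitigation rule that leaves valid links unchanged and makes every link with bounded delay passive. It requires exact link measurements and a Lipschitz bound for the valid links. Under this rule, no time-varying attack causes a larger limiting mean delay than the worst static attack.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and the main theorem. Sections \ref{sec:one}, \ref{sec:two}, and \ref{sec:three} prove its three cases. Section \ref{sec:joint} treats in-band wormholes, and Section \ref{sec:passive} treats time-varying attacks. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} closes with open questions. Appendix \ref{app:packing} states the results on metric packing that we use, and Appendix \ref{app:proofs} holds the longer proofs.

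\section{Related Work}
\label{sec:related}
Packet leashes were proposed against out-of-band wormholes in \cite{hpj}, and in-band wormholes and their detection were studied in \cite{kruus}. The framework of \cite{lcbp} incorporates both kinds of attack and defense. It addresses stability and evaluates the resulting delays by simulation, but does not bound them relative to the unattacked network.

A slowdown caused by an added link is an instance of Braess's paradox \cite{braess}. For one flow in a directed network, the worst ratio is $\lfloor n/2\rfloor$ \cite{rough}. The closest work to ours is that of Lin, Roughgarden, Tardos, and Walkover \cite{lrtw}. They proved the tight bound $k+1$ for one flow and $k$ added links. They also showed that in \emph{directed} networks two flows and one added link already give an exponential ratio, and they proved exponential upper bounds. Related bounds for perturbed delays, including flows with a common source, appear in \cite{ks}, and one added link in an affine grid is studied in \cite{lm}. Our bound for star patterns adapts the cut argument of \cite{lrtw}, and our exponential upper bound follows their use of subdeterminants. Our other results show that two flows never have exponential impact in undirected networks, and locate both thresholds exactly.

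The boundary between two and three disjoint pairs is familiar from the theory of undirected multicommodity flows. Below it, shortest-path metrics can be packed by finitely many types of integer metrics, as shown by Seymour \cite{seymour}, Karzanov \cite{k85,k90}, and Hirai \cite{hirai}. We turn such packings into bounds on equilibrium delay. Our three-flow network uses the three-dimensional maximum-norm geometry that also underlies the six-terminal lower bound of Chen and Tan for flow sparsifiers \cite{ct}. Bernstein, Bodwin, and Wein \cite{bbw} used repeated doubling to force exponentially large link lengths, with a growing number of pairs.

Passivity of the payoff mechanism, with the derivative of the state as input, gives convergence for broad classes of population dynamics \cite{mch}. Enforcing passivity from measurements is an established idea in haptics \cite{hr}. Section \ref{sec:passive} applies that idea to a link that an adversary controls.

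\section{Preliminaries}
\label{sec:model}
This section describes the network and the adversary, states the main theorem, and gives the lemma from which all our attacks are built.

\subsection{Network Model}
The network is a connected undirected graph $G=(V,\mathcal L)$, possibly with parallel links. We place no geometric restriction on $G$. Flow $i$ has a source $S_i$, a destination $D_i\neq S_i$, and a rate $r_i>0$. An \emph{allocation} divides $r_i$ into rates $r_P\geq0$ over the set $\mathcal P_i$ of all simple $S_i$--$D_i$ paths. A path is \emph{used} if $r_P>0$.

The \emph{load} $x_l=\sum_{P\ni l}r_P$ of link $l$ counts traffic in both directions. The delay in either direction is $p_l=f_l(x_l)$, where $f_l:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. For a vector $y$ indexed by links, we write $y(P)=\sum_{l\in P}y_l$. If $y\geq0$, then $d_y$ denotes shortest-path distance with lengths $y$. We write $(z)_+=\max\{z,0\}$.

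\begin{definition}
An allocation is a \emph{Wardrop equilibrium} if $p(P)=d_p(S_i,D_i)$ for every $i$ and every used path $P\in\mathcal P_i$.
\end{definition}

Equilibria exist, and all of them have the same link delays \cite{bmw}. Hence $\tau(G)=\max_i d_p(S_i,D_i)$ is well defined. Since a limit of equilibria is an equilibrium, the link delays are continuous in the rates, also as some rates tend to zero.

The \emph{traffic pattern} is the simple graph $H$ whose edges are the pairs $\{S_i,D_i\}$ and whose vertices are their endpoints. We write $h$ for its number of vertices and $\nu$ for the size of its largest matching.

\subsection{Adversary Model}
Through Section \ref{sec:three}, a wormhole is an additional undirected link between two nodes of $V$, with a continuous nondecreasing delay function chosen by the adversary. This is the out-of-band model of \cite{lcbp}, with the same delay in both directions. Retransmissions due to packet drops or leashes are absorbed into the delay functions. The adversary injects no traffic.

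We write $G+W$ for the network with a set $W$ of wormholes, and call the links of $G$ \emph{valid}. The symbols $x,p,d$ denote the loads, delays, and distances of an equilibrium of $G+W$, the \emph{attacked} equilibrium. The symbols $x^*,p^*,d^*$ refer to an equilibrium of $G$, the \emph{clean} equilibrium. We set $x^*_l=0$ on wormholes and $T=\tau(G)$.

\subsection{Impact of the Attack}
Let $\Gamma_H(n,k)$ be the supremum of $\tau(G+W)/\tau(G)$ over all networks with at most $n$ nodes, traffic pattern $H$, and $\tau(G)>0$, and over all sets of at most $k$ wormholes.

\begin{theorem}
\label{thm:main}
Let $k\geq1$ and $n\geq h$.
\begin{enumerate}
\item[(a)] If $\nu=1$, then $\Gamma_H(n,k)\leq k+2$, and $\Gamma_H(n,k)\leq k+1$ if $H$ is a star. For $n\geq 2k+h$, we have $\Gamma_H(n,k)\geq k+1$.
\item[(b)] If $\nu=2$ and $n\geq h+1$, then
\[ n-h+1\leq\Gamma_H(n,1)\leq\Gamma_H(n,k)\leq4(n-1). \]
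The upper bound improves to $n-1$ if two vertices cover all edges of $H$.
\item[(c)] If $\nu\geq3$ and $n\geq h+10$, then
\[ 2^{\lfloor (n-h)/5\rfloor}\leq\Gamma_H(n,1)\leq\Gamma_H(n,k)\leq(n-1)4^{\nu n}. \]
\end{enumerate}
\end{theorem}

For the lower bounds, we first specify the two equilibria and then fit delay functions to them.

\begin{lemma}
\label{lem:fit}
Let a graph $G$ with $n_0$ nodes carry exactly $j$ flows, all independent. Suppose that we are given allocations in $G$ and $G+W$ with the same flow rates and with loads $x^*$ and $x$, and nonnegative lengths $p^*$ and $p$, such that:
\begin{enumerate}
\item[(i)] each allocation uses only shortest paths for its own lengths;
\item[(ii)] each valid link is either \emph{fixed}, with $p_l=p_l^*$, or \emph{congested}, with $p_l^*=0<p_l$ and $x_l^*<x_l$;
\item[(iii)] $d_{p^*}(u,v)\leq1$ for all nodes $u,v$, with equality for the endpoints of some flow.
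\end{enumerate}
Then $\Gamma_H(n_0+h-2j,|W|)\geq\max_i d_p(S_i,D_i)$ for every pattern $H$ with $\nu\geq j$.
\end{lemma}
\begin{IEEEproof}
Give fixed links and wormholes the constant delay $p_l$, and give congested links the delay
\[ f_l(y)=p_l\,\frac{(y-x_l^*)_+}{x_l-x_l^*}. \]
Both allocations are then equilibria, and $\tau(G)=1$. Identify the $j$ flows with a matching of $H$. Add the other $h-2j$ vertices of $H$ as pendant nodes on links of zero delay, and give the other edges of $H$ rate $\epsilon$. As $\epsilon\to0$, the link delays of the two equilibria tend to $p^*$ and $p$. By (iii), $\tau(G)\to1$, and the bound follows.
\end{IEEEproof}

The congested links may also be M/M/1 queues. For large $K$, put $c_l=Kx_l+1/p_l$ and $f_l(y)=1/(c_l-Ky)$ for $y\leq x_l$, with any continuous nondecreasing extension. The attacked equilibrium is unchanged. If $x',p'$ describe the new clean equilibrium, then $p'\cdot(x'-x^*)\leq0\leq p^*\cdot(x'-x^*)$. Hence the terms $p'_l(x'_l-x_l^*)$ of the congested links have a nonpositive sum. The negative terms are $O(1/K)$, and so all terms are. Thus $p'_l=O(1/K)$ when $x'_l\geq(x_l+x_l^*)/2$, and the formula for $f_l$ gives the same bound otherwise. Therefore $p'\to p^*$, and the same impact is approached. These examples do operate close to link capacity.

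\section{Steady-State Analysis for One Independent Flow}
\label{sec:one}
In this section, we prove Theorem \ref{thm:main}(a). A pattern with $\nu=1$ is a star or a triangle. In both cases we measure how far each node has moved away from a terminal, and show that every level of this displacement must be crossed by a wormhole.

\subsection{Level Sets of the Delay Increase}
Fix a vertex $a$ of $H$ and put $\pi=d(a,\cdot)$. Let $\pi^*:V\to[0,T]$ satisfy $\pi^*(a)=0$ and $|\pi^*(u)-\pi^*(v)|\leq p_l^*$ for every valid link $l=uv$. A step from $u$ to $v$ along $l$ is \emph{rising} if $\pi^*(v)-\pi^*(u)=p_l^*$. We call $\pi^*$ \emph{admissible} if the paths used in the clean equilibrium have two properties:
\begin{enumerate}
\item[(A1)] A path with endpoint $a$, traversed from $a$, has only rising steps.
\item[(A2)] On any other path, traversed in either direction, all steps that follow a strict increase of $\pi^*$ are rising.
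\end{enumerate}
Put $\delta=\pi-\pi^*$ and $U_\theta=\{v:\delta(v)<\theta\}$.

\begin{lemma}
\label{lem:level}
Let $\pi^*$ be admissible and $\theta>0$. Suppose that some neighbor of $a$ in $H$ lies outside $U_\theta$, and that every path used under attack that does not have $a$ as an endpoint avoids $U_\theta$. Then some wormhole $uv$ satisfies $u\in U_\theta$, $v\notin U_\theta$, and $\pi(v)\leq\pi(u)$.
\end{lemma}

The lemma is proved in Appendix \ref{app:proofs}. The wormhole that it provides satisfies
\begin{equation}
\label{eq:interval}
\delta(u)<\theta\leq\delta(v),\qquad \delta(v)-\delta(u)\leq\pi^*(u)-\pi^*(v)\leq T.
\end{equation}
Each wormhole therefore accounts for an interval of values of $\theta$ of length at most $T$.

\subsection{Bounds on the Impact}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(a)]
Suppose first that $H$ is a star with center $a$. The function $\pi^*=\min\{d^*(a,\cdot),T\}$ is admissible. For a leaf $b$, Lemma \ref{lem:level} applies to every $\theta\in(0,\delta(b))$. By (\ref{eq:interval}), $\delta(b)\leq kT$, and so $d(a,b)\leq d^*(a,b)+kT\leq(k+1)T$.

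Now let $H$ be the triangle on $a,b,c$. Define $\rho_a,\rho_b,\rho_c\geq0$ by $\rho_y+\rho_z=d(y,z)$ for distinct $y,z\in\{a,b,c\}$. The balls $B_z=\{v:d(z,v)<\rho_z\}$ are pairwise disjoint. A shortest $b$--$c$ path avoids $B_a$, because each of its nodes $v$ satisfies
\[ 2d(a,v)\geq d(a,b)-d(b,v)+d(a,c)-d(c,v)=2\rho_a. \]
Define $\rho^*_z$ in the same way from $d^*$, for which the same facts hold. Put
\[ \eta_z(v)=(\rho_z^*-d^*(z,v))_+,\qquad \pi^*=\rho_a^*-\eta_a+\eta_b+\eta_c. \]
At each node at most one $\eta_z$ is positive. Hence $0\leq\pi^*\leq T$, $\pi^*(a)=0$, $\pi^*(b)=d^*(a,b)$, and $\pi^*(c)=d^*(a,c)$.

Each $\eta_z$ is $1$-Lipschitz for $d^*$. If $\eta_y(u)>0$ and $\eta_z(v)>0$ with $y\neq z$, then
\[ \eta_y(u)+\eta_z(v)=d^*(y,z)-d^*(y,u)-d^*(z,v)\leq d^*(u,v). \]
Thus $\pi^*$ is $1$-Lipschitz, and its values at $a,b,c$ give (A1). At distance $t$ from $b$ along a clean shortest $b$--$c$ path, we have $\pi^*=\rho_a^*+|t-\rho_b^*|$, which gives (A2).

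For $0<\theta<\rho_a-T$, we have $U_\theta\subseteq B_a$, so Lemma \ref{lem:level} applies. Since $\pi(v)\leq\pi(u)$, the resulting wormhole has both ends in $B_a$. If $k_a$ wormholes have both ends in $B_a$, then (\ref{eq:interval}) gives $\rho_a\leq(k_a+1)T$. The same holds at $b$ and $c$. As the balls are disjoint, $d(a,b)=\rho_a+\rho_b\leq(k+2)T$, and likewise for the other two pairs.

The lower bound is the Braess graph of \cite{rough}, read as an undirected graph. Take nodes $v_0,\ldots,v_k$ and $w_1,\ldots,w_{k+1}$, and one unit of flow from $s=v_0$ to $t=w_{k+1}$. The links $v_iw_{i+1}$ for $0\leq i\leq k$ are fixed with length $1$, and the links $sv_i$ and $w_it$ for $1\leq i\leq k$ are congested. The clean allocation sends $1/(k+1)$ along each path $s,v_i,w_{i+1},t$. Here and below, consecutive repeated nodes are omitted. The wormholes are $v_iw_i$ for $1\leq i\leq k$, and the attacked allocation sends $1/k$ along each path $s,v_i,w_i,t$. Give $v_i$ and $w_i$ height $i$, and let $p_l$ be the height difference across $l$. Lemma \ref{lem:fit} applies with $d_p(s,t)=k+1$.
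\end{IEEEproof}

For a system with one controller, a delay budget of $(k+1)T$ therefore suffices in steady state against $k$ wormholes. We show next that a second independent flow removes any such guarantee.

\section{Steady-State Analysis for Two Independent Flows}
\label{sec:two}
In this section, we construct a one-wormhole attack with linear impact. We then prove that no number of wormholes has more than linear impact when $\nu=2$.

\subsection{An Attack with One Wormhole}
\begin{proposition}
\label{prop:linear}
If $\nu\geq2$, then $\Gamma_H(m+h-1,1)\geq m+1$ for every even $m\geq2$.
\end{proposition}
\begin{IEEEproof}
Take the $m+3$ nodes $z_0,\ldots,z_{m+1}$ and $s$. Flow 1 runs from $z_0$ to $z_{m+1}$ at rate $(m+1)/2$, and flow 2 runs from $s$ to $z_m$ at rate $m/2$. Put
\[ (a_i,b_i)=\begin{cases}(z_0,z_m),& i\text{ even},\\ (s,z_{m+1}),& i\text{ odd}.\end{cases} \]
The links $z_iz_{i+1}$ for $0\leq i\leq m$ are fixed with length $1$. The links $a_iz_i$ for $1\leq i\leq m$ and $z_ib_i$ for $1\leq i\leq m-1$ are congested.

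The clean allocation uses the paths $a_i,z_i,z_{i+1},b_{i+1}$, at rate $1$ for $0\leq i<m$ and rate $1/2$ for $i=m$. Even indices serve flow 1 and odd indices serve flow 2. The congested links form two connected components, one consisting of the even nodes and the other of $s$ and the odd nodes. Each flow must pass from one component to the other, so these paths, of length $1$, are shortest. Condition (iii) of Lemma \ref{lem:fit} also holds.

The wormhole joins $z_0$ and $s$. For $1\leq i\leq m$, let $Q_i$ be the path that starts at the source other than $a_i$, crosses the wormhole, and continues along $a_i,z_i,b_i$. Give $Q_i$ rate $1+1/m$ for $i<m$, and give $Q_m$ rate $1/2+1/m$. Now odd indices serve flow 1 and even indices serve flow 2, with totals
\[ \frac m2\Big(1+\frac1m\Big)=\frac{m+1}2,\qquad \Big(\frac m2-1\Big)\Big(1+\frac1m\Big)+\frac12+\frac1m=\frac m2. \]
The load of every congested link has increased by $1/m$.

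Give $z_i$ height $i$ and $s$ height $0$, and let $p_l$ be the height difference across $l$. No path $Q_i$ ever descends, so each is shortest. Since $d_p(z_0,z_{m+1})=m+1$, Lemma \ref{lem:fit} completes the proof.
\end{IEEEproof}

\subsection{Delay Bounds from Metric Packings}
Metrics below may vanish on pairs of distinct nodes. For a link $l=uv$, we write $\mu_l=\mu(u,v)$.

\begin{definition}
A \emph{$\Delta$-packing} of $d$ is a finite family of metrics $\mu^j:V\times V\to\{0,1,\ldots,\Delta\}$ with weights $\lambda_j>0$ such that $\sum_j\lambda_j\mu^j(u,v)\leq d(u,v)$ for all $u,v$, with equality on the edges of $H$.
\end{definition}

\begin{lemma}
\label{lem:packing}
If the attacked distance $d$ has a $\Delta$-packing, then $\tau(G+W)\leq\Delta(n-1)T$.
\end{lemma}
\begin{IEEEproof}
Discard the metrics that vanish on all edges of $H$. If $P\in\mathcal P_i$ is used under attack, then
\[ d(S_i,D_i)=\sum_j\lambda_j\mu^j(S_i,D_i)\leq\sum_j\lambda_j\mu^j(P)\leq p(P)=d(S_i,D_i). \]
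Hence $\mu^j(P)=\mu^j(S_i,D_i)$ for every $j$. Applying the triangle inequality to the clean paths gives
\begin{equation}
\label{eq:compare}
0<\mu^j\cdot x=\sum_i r_i\,\mu^j(S_i,D_i)\leq\mu^j\cdot x^*.
\end{equation}

Call a link \emph{light} if $x_l^*>0$ and $x_l\leq x_l^*$. A light link is valid and lies on a used clean path, so $p_l\leq p_l^*\leq T$. By (\ref{eq:compare}), there are links with $\mu_l^jx_l^*>0$, and they cannot all satisfy $x_l>x_l^*$. Thus each $\mu^j$ is positive on a light link.

Let $F$ be a maximal forest of light links. By the triangle inequality, each $\mu^j$ is positive, and hence at least $1$, on some link of $F$. Therefore
\[ \sum_j\lambda_j\leq\sum_{l\in F}\sum_j\lambda_j\mu_l^j\leq\sum_{l\in F}p_l\leq(n-1)T. \]
Finally, $d(S_i,D_i)\leq\Delta\sum_j\lambda_j$ for every $i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
The lower bound is Proposition \ref{prop:linear} with the even number $m\in\{n-h,n-h+1\}$. When $\nu=2$, a $4$-packing exists by Appendix \ref{app:packing}, and Lemma \ref{lem:packing} gives the upper bound.

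If $c_1,c_2$ cover the edges of $H$, the standard two-commodity decomposition gives a $1$-packing. Put $\pi_\alpha=d(c_\alpha,\cdot)$ and $\phi_\pm=(\pi_1\pm\pi_2)/2$. Then
\[ |\phi_+(u)-\phi_+(v)|+|\phi_-(u)-\phi_-(v)|=\max_{\alpha=1,2}|\pi_\alpha(u)-\pi_\alpha(v)|\leq d(u,v), \]
with equality whenever $u\in\{c_1,c_2\}$. Each term on the left is a nonnegative combination of the $\{0,1\}$-valued cut metrics of the sublevel sets of $\phi_+$ or $\phi_-$.
\end{IEEEproof}

For two independent flows and odd $n\geq5$, one wormhole thus achieves impact $n-2$, while any number of wormholes achieves at most $n-1$.

\section{Steady-State Analysis for Three or More Independent Flows}
\label{sec:three}
In this section, we prove Theorem \ref{thm:main}(c). We build a three-flow network whose shortest paths tie every link length to the length of one very short link at a source. A wormhole at that source then increases the load on every link of this network at once.

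\subsection{A Network with Rigid Shortest Paths}
Let $\|\cdot\|$ be the maximum norm on $\mathbb R^3$, and put
\[ e_1=(1,1,1),\quad e_2=(1,-1,-1),\quad e_3=(1,-1,1),\quad e_4=(1,1,-1). \]
We have $e_1+e_2=e_3+e_4$, and any three of these vectors are linearly independent. Fix an integer $N\geq0$ and let $R=2^N$. The set $X$ consists of the $15$ points $R\sum_{j\in J}e_j$ with $J\subseteq\{1,2,3,4\}$, together with the points
\[ \rho e_1,\quad\rho e_3,\quad\rho(e_3+e_4),\quad\rho(e_1+e_3),\quad\rho(e_1+e_3+e_4) \]
for each $\rho=2^0,\ldots,2^{N-1}$. Thus $|X|=5N+15$. Take the complete graph on $X$ with lengths $p_{uv}=\|u-v\|$, and the terminals
\[
\begin{array}{lll}
s_1=0, & s_2=R(e_2+e_3), & s_3=R(e_2+e_4),\\
t_1=R(e_1+e_2+e_3+e_4),\quad & t_2=R(e_1+e_4),\quad & t_3=R(e_1+e_3).
\end{array}
\]
Here $s_i/R$ is the sum of the $e_j$ with $i$th coordinate $-1$, and $t_i/R$ is the sum of the others.

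Every $u\in X$ is a combination of the $e_j$ with coefficients in $[0,R]$. So $u-s_i$ and $t_i-u$ are nonnegative combinations of those vectors $\pm e_j$ whose $i$th coordinate is $1$. Consequently
\begin{equation}
\label{eq:norm}
\|u-s_i\|=(u-s_i)_i,\qquad\|t_i-u\|=(t_i-u)_i.
\end{equation}
Call $(i,u,v)$ \emph{aligned} if $u\neq v$ and $(v-u)_i=\|v-u\|$. Every link belongs to an aligned triple. By (\ref{eq:norm}), the path $s_i,u,v,t_i$ of an aligned triple has length $4R=\|t_i-s_i\|$, and so it is shortest. Let $\mathcal Q$ be the set of these paths.

\begin{lemma}
\label{lem:rigid}
Let $y\geq0$ be link lengths for which every path in $\mathcal Q$ is shortest. If $y$ vanishes on the link from $0$ to $e_1$, then $y=0$.
\end{lemma}
\begin{IEEEproof}
Define $\Phi:X\to\mathbb R^3$ by $\Phi_i(u)=d_y(s_i,u)$. For each aligned triple,
\begin{equation}
\label{eq:aligned}
\Phi_i(v)-\Phi_i(u)=y_{uv}.
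\end{equation}
If $v-u$ is a positive multiple of $e_j$, then for each $i$ either $(i,u,v)$ or $(i,v,u)$ is aligned, according to the sign of the $i$th coordinate of $e_j$. In that case $\Phi(v)-\Phi(u)=y_{uv}e_j$.

Call $u$ \emph{pinned} if $\Phi(u)=\Phi(0)$. Linear independence gives the following rule. If two pinned points are joined by a path of at most three steps, parallel to distinct vectors $e_j$, then every point of that path is pinned.

The points $0$ and $e_1$ are pinned. Suppose that $\rho e_1$ is pinned, where $\rho<R$, and apply the rule to these paths in order:
\[
\begin{array}{ll}
0,\ \ \rho e_3,\ \ \rho(e_3+e_4),\ \ \rho e_1 & (\text{directions }e_3,\ e_4,\ -e_2),\\
\rho e_1,\ \ \rho(e_1+e_3),\ \ \rho(e_1+e_3+e_4),\ \ \rho(e_3+e_4)\quad & (\text{directions }e_3,\ e_4,\ -e_1),\\
\rho e_1,\ \ 2\rho e_1,\ \ \rho(e_1+e_3+e_4) & (\text{directions }e_1,\ e_2).
\end{array}
\]
This pins the five points of scale $\rho$ and the point $2\rho e_1$. By induction, all points of scale less than $R$ are pinned, and so is $Re_1$.

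The first path with $\rho=R$ now pins $Re_3$ and $c=R(e_3+e_4)=R(e_1+e_2)$. The paths $0,Re_2,c$ and $0,Re_4,c$ pin $Re_2$ and $Re_4$. For $|J|\geq2$, the point indexed by $J$ is the middle of a two-step path between the points indexed by $J\setminus\{j\}$ and $J\setminus\{j'\}$, for distinct $j,j'\in J$. Induction on $|J|$ pins the remaining points. Hence $\Phi$ is constant, and (\ref{eq:aligned}) gives $y=0$.
\end{IEEEproof}

Send one unit along each path of $\mathcal Q$. Let $r_1,r_2,r_3$ be the resulting rates and $x$ the resulting loads. The next lemma shows that a head start of one unit of length for flow 1 allows every link to be relieved.

\begin{lemma}
\label{lem:relief}
Suppose that the traffic of flow 1 may start at either $0$ or $e_1$. Then the rates $r_1,r_2,r_3$ can be routed with loads $x^*$ such that $x_l^*<x_l$ on every link.
\end{lemma}
\begin{IEEEproof}
The achievable loads form a compact convex set $C$. If the claim fails, then $C$ is disjoint from the open convex set $\{z:z_l<x_l\text{ for all }l\}$. By separation, there is a nonzero $y\geq0$ with $y\cdot x\leq\min_{z\in C}y\cdot z$. Therefore
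\[ y\cdot x\leq r_1\min\{d_y(0,t_1),d_y(e_1,t_1)\}+\sum_{i=2}^3r_id_y(s_i,t_i)\leq\sum_{i=1}^3r_id_y(s_i,t_i)\leq y\cdot x. \]
Equality in the last step means that every path of $\mathcal Q$ is shortest for $y$. Equality in the middle step means that $d_y(e_1,t_1)\geq d_y(0,t_1)$. Since the path $0,e_1,t_1$ belongs to $\mathcal Q$, its first link has $y$-length zero. Lemma \ref{lem:rigid} gives $y=0$, a contradiction.
\end{IEEEproof}

\subsection{Bounds on the Impact}
The upper bound uses the following lemma, proved in Appendix \ref{app:proofs}.

\begin{lemma}
\label{lem:general}
For every traffic pattern, $d$ has a $4^{\nu n}$-packing.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(c)]
Lemmas \ref{lem:packing} and \ref{lem:general} give the upper bound.

For the lower bound, add to $X$ a node $S_1$, joined to $0$ and to $e_1$ by fixed links of length $1$. The flows are $(S_1,t_1)$, $(s_2,t_2)$, and $(s_3,t_3)$, and all links within $X$ are congested. The clean allocation is that of Lemma \ref{lem:relief}, with each path of flow 1 preceded by the appropriate fixed link. Its paths have lengths $1$, $0$, and $0$ for the three flows and are shortest. No two nodes are at distance more than $1$.

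The wormhole joins $S_1$ to $0$ with zero delay. The attacked allocation uses $\mathcal Q$, with each path of flow 1 preceded by the wormhole. If we place $S_1$ at the origin, every link is at least as long as the norm distance between its ends. The attacked paths, of length $4R$, are therefore shortest. Lemma \ref{lem:relief} supplies condition (ii) of Lemma \ref{lem:fit}, which yields
\[ \Gamma_H(5N+10+h,1)\geq2^{N+2}. \]
It remains to take $N=\lfloor(n-h)/5\rfloor-2$.
\end{IEEEproof}

This completes the proof of Theorem \ref{thm:main}. In each of our three attacks the wormholes have zero delay, and all of the added delay occurs on valid links.

\section{Combining In-Band and Out-of-Band Wormholes}
\label{sec:joint}
In this section, we consider tunnels that use valid links. As in the simulations of \cite{lcbp}, an \emph{in-band wormhole} is an advertised link $uv$ whose traffic is split in fixed proportions among $u$--$v$ walks in $G$ and adds to their loads. The sources see the corresponding average of the delays of these walks, plus any nonnegative holding time.

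\begin{proposition}
Add any number of in-band wormholes to $G+W$. At every Wardrop equilibrium, each flow has the same delay as at the equilibrium of $G+W$.
\end{proposition}
\begin{IEEEproof}
Expand each used path into the mixture of walks in $G+W$ that its packets follow. The average length of these walks is at most the delay of the path, which is at most the distance between its ends in $G+W$. Hence each walk is shortest in $G+W$, and the delay of the path equals that distance. Any closed subwalk has length zero. Deleting it lowers loads only on links of zero delay, whose delays remain zero. The result is an equilibrium of $G+W$ with the same link delays.
\end{IEEEproof}

Theorem \ref{thm:main} thus holds with both kinds of wormhole present, and $k$ counts only those that are out-of-band. It is essential here that each side channel is offered to the sources as a link.

\begin{proposition}
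\label{prop:chain}
If a tunnel may consist of a side channel followed by one valid link, then $k$ wormholes can have impact $2^k$ on a single flow in a line network.
\end{proposition}
\begin{IEEEproof}
Send one unit along the line $v_0,\ldots,v_{k+1}$. The link $v_0v_1$ has delay $1$. For $1\leq j\leq k$, the link $v_jv_{j+1}$ has delay $2^{k+j-1}(y-1)_+$ at load $y$. The clean delay is $1$.

Wormhole $j$ is advertised as a link $v_0v_j$. It carries packets from $v_0$ to $v_{j+1}$ out of band, with zero delay, and then to $v_j$ over the valid link. Send $2^{-j}$ through wormhole $j$ and onward along the line, and send the remaining $2^{-k}$ along the whole line. The load of $v_jv_{j+1}$ is
\[ 2^{-k}+\sum_{i=1}^j2^{-i}+2^{-j}=1+2^{-k}. \]
This link and wormhole $j$ therefore have delay $2^{j-1}$, which is also the length of the line from $v_0$ to $v_j$. The allocation is an equilibrium with delay $2^k$.
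\end{IEEEproof}

\section{Passivity-Based Mitigation of Time-Varying Wormholes}
\label{sec:passive}
An adversary need not follow a fixed delay function. It may, for example, attract traffic with a low delay and then raise it. In this section, we give a mitigation rule under which such behavior brings no long-run gain over a static attack.

\subsection{Model of Mitigation}
Let $\bar r=\sum_ir_i$, and let $w_l(t)$ be the delay of link $l$ of $G+W$ at time $t$. On a valid link, $w_l(t)=f_l(x_l(t))$, where $f_l$ is $\Lambda$-Lipschitz on $[0,\bar r]$ for a known $\Lambda$. On a wormhole, $w_l$ is any bounded nonnegative signal. We assume that valid nodes measure $x_l$ and $w_l$ exactly, and that for every link they publish the price
\begin{equation}
\label{eq:price}
p_l(t)=g_l(x_l(t),t),\qquad g_l(y,t)=\sup_{0\leq s\leq t}\big(w_l(s)-\Lambda(x_l(s)-y)_+\big)_+.
\end{equation}
A link is thus charged at least the worst delay that it has shown at the same or a lower load. The rule does not need to know which links are wormholes.

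The sources route on the path prices $q_P=p(P)$. Define the gap
\[ \gamma=\sum_i\sum_{P\in\mathcal P_i}r_P\Big(q_P-\min_{P'\in\mathcal P_i}q_{P'}\Big). \]
We consider any Lipschitz trajectory $\mathbf r(t)$ of allocations that satisfies
\begin{equation}
\label{eq:law}
\sum_Pq_P\,\dot r_P\leq-\psi(\gamma)
\end{equation}
almost everywhere, where $\psi$ is continuous and strictly increasing with $\psi(0)=0$. The dynamics of \cite{lcbp} move traffic from each used path to a cheapest path at a speed equal to their price difference. The left side of (\ref{eq:law}) is then minus the sum of the squared differences, so (\ref{eq:law}) holds with $\psi(\gamma)=(\gamma/\bar r)^2$.

\subsection{Convergence Analysis}
\begin{theorem}
\label{thm:passive}
Under these assumptions, the following hold for every choice of the wormhole signals.
\begin{enumerate}
\item[(a)] $p_l(t)\geq w_l(t)$, with equality on valid links and on wormholes of constant delay.
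\item[(b)] Every link is passive from $\dot x_l$ to $p_l$. That is, there is a storage $V_l\geq0$ with $V_l(t')-V_l(t)\leq\int_t^{t'}p_l\dot x_l\,ds$ for all $t\leq t'$.
\item[(c)] There are continuous nondecreasing delay functions for the wormholes such that $\mathbf r(t)$ approaches the set of Wardrop equilibria of the resulting static network $G+W$. The mean price of each flow converges to its equilibrium delay in that network.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. If $T>0$, parts (a) and (c) bound the true mean delay of every flow $i$:
\[ \limsup_{t\to\infty}\frac1{r_i}\sum_{P\in\mathcal P_i}r_P(t)\sum_{l\in P}w_l(t)\leq\Gamma_H(n,k)\,T. \]
The attacks behind Theorem \ref{thm:main} use constant wormhole delays and Lipschitz valid links, so the rule leaves them unchanged. The same trichotomy therefore describes adaptive attacks under (\ref{eq:price}).

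\section{Numerical Example}
\label{sec:example}
Table \ref{tab:example} lists the five-node network of Proposition \ref{prop:linear} with $m=2$. Flow 1 runs from $z_0$ to $z_3$ at rate $3/2$, and flow 2 runs from $s$ to $z_2$ at rate $1$. Both have clean delay $1$. Under attack they cross the wormhole in opposite directions, and their delays become $3$ and $2$. This already exceeds the factor $2$ that one wormhole can achieve against a star.

\begin{table}[h]
\centering
\caption{Exact equilibria of the five-node network}
\label{tab:example}
\begin{tabular}{|c|c|cc|cc|}
\hline
Link & $f_l(y)$ & $x_l^*$ & $p_l^*$ & $x_l$ & $p_l$\\
\hline
$z_0z_1$ and $z_1z_2$ & $1$ & $1$ & $1$ & $0$ & $1$\\
$z_2z_3$ & $1$ & $1/2$ & $1$ & $0$ & $1$\\
$sz_1$ & $2(y-1)_+$ & $1$ & $0$ & $3/2$ & $1$\\
$z_1z_3$ & $4(y-1)_+$ & $1$ & $0$ & $3/2$ & $2$\\
$z_0z_2$ & $4(y-1/2)_+$ & $1/2$ & $0$ & $1$ & $2$\\
wormhole $z_0s$ & $0$ & -- & -- & $5/2$ & $0$\\
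\hline
\end{tabular}
\end{table}

For $101$ nodes and one wormhole, the worst-case impact is at most $2$ for a star, between $99$ and $100$ for two independent flows, and at least $2^{19}=524{,}288$ for three.

\section{Conclusion}
\label{sec:conclusion}
We classified all traffic patterns by the worst-case increase in equilibrium delay that undirected wormholes can cause. The increase is bounded in terms of the number of wormholes exactly when every two flows share an endpoint. It is linear in the network size when the pattern has two independent flows but not three, and exponential when it has three or more. In the last two cases one wormhole suffices. With exact link measurements and Lipschitz valid delays, a local pricing rule carries these bounds over to the limiting mean delays under bounded time-varying attacks.

Several questions remain open here. We have not determined the exact constant for the triangle or the base of the exponential. We have also not classified wormholes with different delays in the two directions, or the chained tunnels of Proposition \ref{prop:chain}.

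\appendices
\section{Background on Metric Packing}
\label{app:packing}
For a connected graph $K$, a \emph{$K$-metric} on a set has the form $\mu(u,v)=\mathrm{dist}_K(\phi(u),\phi(v))$, where $\phi$ maps the set to the vertices of $K$. Let $K_{3,3}^+$ be obtained from $K_{3,3}$ by subdividing each edge once and joining the nine subdivision vertices to one new vertex.

\begin{theorem}[\cite{k85,k90,hirai}]
Let $B$ be a connected bipartite graph with unit edge lengths. Let $H$ be a graph on a subset of its vertices with no three pairwise disjoint edges. Then there is a finite list of $K_2$-, $K_{2,3}$-, $K_{3,3}$-, and $K_{3,3}^+$-metrics whose sum is at most $\mathrm{dist}_B$ on all pairs of vertices and equals $\mathrm{dist}_B$ on the edges of $H$.
\end{theorem}

Such a graph $H$ is contained in a union of two stars, in $K_5$, in the union of a triangle and a star, or in two disjoint triangles. Karzanov \cite{k85,k90} proved the first three cases and Hirai \cite{hirai} the last.

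Each of the four graphs in the theorem has diameter at most $4$. If the link lengths of $G+W$ are positive and rational, scale them to even integers and subdivide the links into unit edges. The resulting graph is bipartite. Restricting the metrics to $V$ and scaling back gives a $4$-packing of $d$. For arbitrary nonnegative lengths, approximate by positive rational ones. There are finitely many nonzero metrics on $V$ with values in $\{0,\ldots,4\}$, and their weights are bounded by the diameter. A convergent subsequence of the weights gives a $4$-packing of $d$.

\section{Proofs of Lemma \ref{lem:level}, Lemma \ref{lem:general}, and Theorem \ref{thm:passive}}
\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma \ref{lem:level}]
Write $U=U_\theta$ and note that $a\in U$. Suppose that no such wormhole exists. Every link $l=uv$ with $u\in U$ and $v\notin U$ satisfies
\begin{equation}
\label{eq:cross}
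\pi(v)-\pi(u)>\pi^*(v)-\pi^*(u).
\end{equation}
We assign signs to some of the valid links of this kind.
\begin{itemize}
\item If the step from $u$ to $v$ is rising, set $\sigma_l=1$. By (\ref{eq:cross}), $p_l\geq\pi(v)-\pi(u)>p_l^*$. Hence $x_l>x_l^*$ and $\pi(v)>\pi(u)$.
\item If $\pi(u)-\pi(v)=p_l$, set $\sigma_l=-1$. By (\ref{eq:cross}), $p_l^*\geq\pi^*(u)-\pi^*(v)>p_l$. Hence $x_l<x_l^*$ and $\pi^*(u)>\pi^*(v)$.
\end{itemize}
The two cases exclude each other. Set $\sigma_l=0$ on all other links, including wormholes. Then
\begin{equation}
\label{eq:sign}
\sigma_l(x_l-x_l^*)>0\quad\text{whenever }\sigma_l\neq0.
\end{equation}

Consider a flow between $a$ and $b$, and put $\chi=1$ if $b\notin U$ and $\chi=0$ otherwise. On a path from $a$ to $b$, the exits from $U$ outnumber the entries by $\chi$. If the path is used under attack, then $\pi$ increases by $p_l$ on each link $l$. By our supposition, each entry then uses a valid link, and this link has sign $-1$. So $\sigma(P)\leq\chi$. If the path is used in the clean equilibrium, then each exit has sign $1$ by (A1), and so $\sigma(P)\geq\chi$.

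Now consider a flow that does not have $a$ as an endpoint. Its attacked paths avoid $U$, so they have $\sigma(P)=0$, and its endpoints lie outside $U$. On a used clean path, pair each entry into $U$ with the next exit. If the entry has sign $-1$, then $\pi^*$ strictly increases on it, and the exit has sign $1$ by (A2). If the exit has sign $-1$, the same argument on the reversed path shows that the entry has sign $1$. Hence $\sigma(P)\geq0$.

Summing over all flows gives $\sigma\cdot x\leq\sigma\cdot x^*$. Some flow has $\chi=1$, so $\sigma\neq0$. This contradicts (\ref{eq:sign}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:general}]
The endpoints $c_1,\ldots,c_{2\nu}$ of a maximum matching cover all edges of $H$. For a vector $y=(y_\alpha(v))$ indexed by $1\leq\alpha\leq2\nu$ and $v\in V$, define the metric
\[ \mu^y(u,v)=\max_\alpha|y_\alpha(u)-y_\alpha(v)|. \]
The vector $z_\alpha(v)=d(c_\alpha,v)$ satisfies $\mu^z\leq d$, with equality on the edges of $H$.

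For each pair of distinct nodes, choose an ordering $(u,v)$ and an index $\alpha$ such that $\mu^z(u,v)=z_\alpha(u)-z_\alpha(v)$. Let $\mathcal K$ be the cone of vectors $y$ that satisfy $y_\beta(c_\beta)=0$ for all $\beta$ and, for each of these choices,
\[ y_\alpha(u)-y_\alpha(v)\geq0,\qquad y_\alpha(u)-y_\alpha(v)\geq\pm(y_\beta(u)-y_\beta(v))\quad(\beta\neq\alpha). \]
Then $z\in\mathcal K$, and $y\mapsto\mu^y$ is linear on $\mathcal K$. The cone is pointed, since $y,-y\in\mathcal K$ implies $\mu^y=0$ and hence $y=0$.

Each constraint has an integer coefficient vector of Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator $y$ with entries of absolute value at most $2^{2\nu n-1}$. The metric $\mu^y$ is then integer valued and at most $4^{\nu n}$. Writing $z$ as a nonnegative combination of these generators gives the packing.
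\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:passive}]
(a) Taking $s=t$ in (\ref{eq:price}) gives $p_l(t)\geq w_l(t)$. If $w_l=f(x_l)$ for a nondecreasing $\Lambda$-Lipschitz function $f\geq0$, then $f(x_l(s))-\Lambda(x_l(s)-y)_+\leq f(y)$ for all $y\in[0,\bar r]$, which gives equality.

(b) Let $M$ bound all link delays. The function $g_l(y,t)$ takes values in $[0,M]$, is nondecreasing in both arguments, and is $\Lambda$-Lipschitz in $y$. Define
\[ \Psi_l(y,t)=M\bar r-\int_y^{\bar r}g_l(\xi,t)\,d\xi,\qquad V_l(t)=\Psi_l(x_l(t),t)\geq0. \]
The function $\Psi_l$ is nonincreasing in $t$, and its derivative in $y$ is $g_l$. For any partition $t=t_0<\cdots<t_J=t'$, it follows that
\[ V_l(t')-V_l(t)\leq\sum_{j<J}\big[\Psi_l(x_l(t_{j+1}),t_j)-\Psi_l(x_l(t_j),t_j)\big]=\sum_{j<J}\int_{t_j}^{t_{j+1}}g_l(x_l(s),t_j)\,\dot x_l(s)\,ds. \]
For each rational $y$, the monotone function $g_l(y,\cdot)$ has countably many discontinuities. By the Lipschitz property, $g_l(y,\cdot)$ is continuous for every $y$ at all times outside one countable set. As the mesh tends to zero, dominated convergence shows that the right side tends to $\int_t^{t'}p_l\dot x_l\,ds$.

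(c) Since $\sum_lp_l\dot x_l=\sum_Pq_P\dot r_P$, part (b) and (\ref{eq:law}) give
\begin{equation}
\label{eq:finite}
\int_0^\infty\psi(\gamma(t))\,dt\leq\sum_lV_l(0)<\infty.
\end{equation}
For a wormhole, the functions $g_l(\cdot,t)$ are bounded, uniformly Lipschitz, and nondecreasing in $t$. They converge uniformly on $[0,\bar r]$ to a continuous nondecreasing function, which we take as its static delay function $f_l$ and extend by a constant. With part (a), this gives $p_l(t)-f_l(x_l(t))\to0$ on every link.

Let $\hat\gamma(\mathbf r)$ be the gap of an allocation in this static network. It is continuous and vanishes exactly at the Wardrop equilibria. Moreover, $\gamma(t)-\hat\gamma(\mathbf r(t))\to0$, and $\hat\gamma(\mathbf r(t))$ is uniformly continuous in $t$. If $\hat\gamma(\mathbf r(t))$ did not tend to zero, then $\gamma$ would exceed a positive constant on infinitely many disjoint intervals of a fixed length, contradicting (\ref{eq:finite}).

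Hence every limit point of $\mathbf r(t)$ is an equilibrium. Equilibrium link delays are unique, so the prices converge to them. Since $\gamma(t)\to0$, the mean price of each flow converges to its equilibrium delay.
\end{IEEEproof}

\end{document}
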